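\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Agree}{Agree}
\DeclareMathOperator{\Mar}{Mar}
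\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The exact price of reliability for halfspaces\\ under attacks and distribution shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robustly-reliable learner certifies individual predictions, and its certificates remain valid when the test point is perturbed. Balcan, Hanneke, Pukdee and Sharma characterized the optimal such learner in terms of the version space. For halfspaces under an isotropic log-concave distribution on $\R^d$, they bounded the mass lost to having only $m$ samples by $\tilde O(d/\sqrt m)$. We determine this loss, including its leading constant, and the region where it occurs. As $d\to\infty$, the optimal certified region is obtained, up to expected mass $o(d^{3/2}/m)$, by adding
\[
\Delta=\sqrt{\frac{\pi}{6}}\cdot\frac{d^{3/2}}{f(0)\,m}
\]
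to the margin consumed by the adversary. Here $f(0)$ is the density of the training margin at the decision boundary. The formula holds for every isotropic log-concave training distribution, for all four of their robust losses, for general attack norms, and under log-concave distribution shift. In particular, without attack or shift, abstention rate $\varepsilon\to0$ takes $(\sqrt{2\pi/3}+o(1))\,d^{3/2}/\varepsilon$ samples, whichever log-concave distribution generates the data. We also give a logarithm-free bound in every dimension, and a learner based on linear programming that attains the optimal constant.
\end{abstract}

\section{Introduction}
A reliable learner may abstain, but any prediction that it certifies must be correct whenever the target lies in the hypothesis class \cite{RS88,EW10}. Such learners are compared by how much of the test distribution they certify. Balcan, Hanneke, Pukdee and Sharma \cite{BHPS23} brought this model to environments in which test points are moved by an adversary or drawn from a new distribution. For four robust losses they found a learner whose certified region contains that of every other learner \cite[Theorem 3.1]{BHPS23}.

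That region is described through the set of all hypotheses consistent with the sample, so its size is a separate question. Their main quantitative theorem addresses it for homogeneous halfspaces under isotropic log-concave distributions \cite[Theorem 3.3]{BHPS23}. For the stability loss, for instance, the points that keep a certified radius $\eta_2$ after any Euclidean attack of strength $\eta_1$ have mass at least
\begin{equation}\label{eq:old}
1-2(\eta_1+\eta_2)-\tilde O\big(d/\sqrt m\big)
\end{equation}
at constant confidence. If the test mean is shifted by $\mu$, their bound loses a further $2|\mu|$ \cite[Theorem J.2]{BHPS23}. These estimates are one-sided. They leave open how much the optimal learner really certifies, and which features of the two distributions matter.

\textbf{Our results.} We answer both questions to first order in high dimension. A finite sample acts like an additional adversary with a deterministic strength $\Delta$. This strength depends on the training distribution through one number, the density $f(0)$ of the margin at zero. It is the same for all the losses, attack norms and test distributions that we consider. Since we identify the optimal region, the result is also a lower bound for every learner, and it holds for each distribution separately.

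\subsection{Summary of contributions}
\begin{enumerate}[leftmargin=*]
\item We show that the optimal safely-reliable region is the complement of an explicit slab, up to expected mass $o(d^{3/2}/m)$ (Theorem \ref{thm:main}). This replaces \eqref{eq:old} by an asymptotic equality, and extends it to affine halfspaces and non-Euclidean attacks.
\item For every dimension and confidence level, we replace the last term of \eqref{eq:old} by $O(\sqrt d\,(d+\ln\frac1\delta)/m)$ (Theorem \ref{thm:finite}).
\item We obtain the sample complexity $(\sqrt{2\pi/3}+o(1))\,d^{3/2}/\varepsilon$ for classical reliable learning under all log-concave distributions. With $o(d^{3/2})$ samples, every reliable learner abstains on almost all of the mass (Corollary \ref{cor:classical}).
\item We replace the non-convex program of \cite[Section 4]{BHPS23} by one linear program per test point. With high probability, its radius is within a factor $1-O(d^3/m^2)$ of optimal at all points simultaneously (Theorem \ref{thm:lp}).
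\item We remove the term $2|\mu|$ under distribution shift. To first order, a shift multiplies the abstention rate by the ratio of the two margin densities at zero (Corollary \ref{cor:shift}).
\end{enumerate}

\textbf{Advances over prior work.} Part of the gap in \eqref{eq:old} can be closed with existing results. Balcan and Long \cite{BL13} show that consistent homogeneous halfspaces have error $O(d/m)$, and that the disagreement coefficient at scale $r$ is $O(\sqrt d\log(1/r))$. Together these give an abstention rate of $O(d^{3/2}\log(m/d)/m)$. This is the best earlier bound that we know for general log-concave distributions.

An exact constant was available under spherical symmetry. For homogeneous halfspaces with no attack or shift, $m$ times the abstention rate converges, as $m\to\infty$ with $d$ fixed, to the expected number of facets of an isotropic Poisson zero cell \cite{BHRS17,KMTT19}. Kabluchko \cite{Kab23} proved that this number is asymptotic to $\sqrt{2\pi/3}\,d^{3/2}$. In that special case and order of limits, the constant is therefore his. The formulas behind it rely on rotation invariance. We show that the same constant governs every log-concave distribution, and we allow $m$ and $d$ to grow together. This includes the range $m=\Theta(d^{3/2})$, in which certification first becomes possible. Appendix \ref{app:related} discusses further work and the origins of our techniques.

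\section{Preliminaries and problem formulation}\label{sec:prelim}
Let $d\ge2$, let the labels be $\pm1$, and write $|\cdot|$ for the Euclidean norm. The class $\cH$ consists either of all affine halfspaces $x\mapsto\sign(\ip wx-b)$ on $\R^d$ with $|w|=1$, or of the homogeneous ones ($b=0$). The target is $h^*(x)=\sign t(x)$, where $t(x)=\ip{w^*}x-b^*$ is the \emph{margin} of $x$. We consider the following environment.
\begin{enumerate}[leftmargin=*]
\item \textbf{Training data.} The sample $S=\{(x_i,y_i)\}_{i\le m}$ is drawn i.i.d.\ from an isotropic log-concave distribution $\cP$ and labeled by $h^*$. Each label has $\cP$-probability at least a fixed $p>0$. For homogeneous targets this is automatic, with $p=1/e$.
\item \textbf{Test data.} The test distribution $\cQ$ is any log-concave distribution with identity covariance. Its mean is $\mu$. The densities of $t(x)$ under $\cP$ and $\cQ$ are $f$ and $q$.
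\item \textbf{Attacks.} Perturbations are measured in a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Its closed and open balls are $\B(x,\eta)$ and $\B^o(x,\eta)$.
\end{enumerate}
Unless stated otherwise, $c,C,C_0,\dots$ are positive constants depending only on $p$. Unnumbered constants may change from line to line.

\subsection{Robust losses and their optimal regions}
The notions in this subsection are from \cite{BHPS23}. Suppose that a natural point $x$ is presented to the learner as $z$. The true label loss (TL) asks for the prediction $h^*(z)$. The constrained adversary loss (CA) asks for it only when $h^*(z)=h^*(x)$. The stability loss (ST) asks for $h^*(x)$. The incentive-aware loss (IA) also asks for $h^*(x)$, but only negative points are moved.

At each $z$, a \emph{robustly-reliable} learner either abstains or returns a label and a radius $r\in[0,\infty]$. The label must have zero loss for every target consistent with $S$ and every $x\in\B^o(z,r)\cup\{z\}$. The \emph{robustly-reliable region} at level $\eta$ is the set of points that receive a radius of at least $\eta$.

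Let $\Agree(S)$ be the set on which all hypotheses consistent with $S$ agree. By \cite[Theorem 3.1]{BHPS23}, for each loss $W$ there is a largest robustly-reliable region $A_W(\eta)$, and one learner attains it for all $\eta$:
\begin{itemize}[leftmargin=*]
\item $A_{\rm CA}(\eta)=A_{\rm TL}(\eta)=\Agree(S)$.
\item $z\in A_{\rm ST}(\eta)$ if and only if all consistent hypotheses take one common value on $\B^o(z,\eta)\cup\{z\}$.
\item $A_{\rm IA}(\eta)$ consists of the positive points of $A_{\rm ST}(\eta)$ and the negative points of $\Agree(S)$.
\end{itemize}

\begin{definition}[Safely-reliable region, \cite{BHPS23}]
The moves allowed from $x$ are the points of $\B(x,\eta_1)$, with two exceptions: under CA the true label must be preserved, and under IA a positive point must stay where it is. The safely-reliable region of a learner consists of those $x$ whose allowed moves all lie in its robustly-reliable region at level $\eta_2$. We write $\SR$ for this region for the optimal learner.
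\end{definition}

Every learner's safely-reliable region is contained in $\SR$, and $\SR$ grows when points are added to $S$. When $\eta_1=0$ we have $\SR=A_W(\eta_2)$, so our results describe the optimal robustly-reliable region as well.

\begin{definition}[Margin region]
Assign budgets $\eta_+,\eta_-$ to the two labels as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Loss & CA, TL & ST & IA\\
\midrule
$(\eta_+,\eta_-)$ & $(\eta_1,\eta_1)$ & $(\eta_1+\eta_2,\ \eta_1+\eta_2)$ & $(\eta_2,\eta_1)$\\
\bottomrule
\end{tabular}
\end{center}
Put $\bar\eta_y=\eta_y\|w^*\|_*$. For $\omega\ge0$, let $\Mar(\omega)=\{x:\ |t(x)|>\bar\eta_{h^*(x)}+\omega\}$.
\end{definition}

The mass $\cQ(\Mar(\omega))$ is a one-dimensional integral of $q$. We measure the combined size of the shift and the attack by
\[
\Lambda=|\mu|+\max\{|v|:\ \|v\|\le\eta_1+\eta_2\}.
\]
For Euclidean attacks, $\Lambda=|\mu|+\eta_1+\eta_2$. Under CA and TL the level $\eta_2$ plays no role and may be set to zero.

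\section{The optimal region w.r.t.\ norm ball attacks}
In asymptotic statements, $p$ is fixed and $d\to\infty$. The distributions, target, loss, norm, budgets and sample size may all depend on $d$. The error terms are therefore uniform over these choices.

\begin{theorem}\label{thm:main}
Suppose that $\Lambda=o(\sqrt d)$, and let $\Delta=\sqrt{\pi/6}\;d^{3/2}/(f(0)\,m)$. For both classes of halfspaces and all four losses,
\[
\E_{S\sim\cP^m}\ \cQ\big(\SR\,\triangle\,\Mar(\Delta)\big)=o\big(d^{3/2}/m\big).
\]
Consequently, the largest expected safely-reliable mass of any robustly-reliable learner is
\[
1-\int_{-\bar\eta_--\Delta}^{\bar\eta_++\Delta}q(t)\,dt+o\big(d^{3/2}/m\big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
The consistent halfspaces form a random polytope. The extra margin that a test point needs is the value of a linear program over this polytope (Appendix \ref{app:geometry}). After conditioning on the training margins, the constraint vectors are independent draws from slices of $\cP$. These slices are nearly isotropic (Appendix \ref{app:tools}).

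We discard constraints far from the boundary and replace the others by smooth penalties. A Euclidean bound on the dual solution shows that both steps have a small effect. In the penalized problem, the constraint vectors can be replaced by Gaussians (Appendix \ref{app:comparison}). The Gaussian min-max theorem then shows that the squared value, in units of $d^{3/2}/(2f(0)m)$, tends to
\[
\max_{r\ge0}\Big\{r^2-\int_0^\infty\E(rg-s)_+^2\,ds\Big\}=\frac{2\pi}3,\qquad g\sim N(0,1).
\]
Appendix \ref{app:value} carries out these steps, and Appendix \ref{app:main} completes the proof.
\end{proof}

The condition on $\Lambda$ allows bounded budgets in any fixed $\ell_k$ norm with $k<\infty$, and budgets tending to zero in $\ell_\infty$.

\subsection{A logarithm-free bound in every dimension}
\begin{theorem}\label{thm:finite}
For all $d\ge2$ and $m\ge1$, almost surely $\cQ(\SR\setminus\Mar(0))=0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
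\[
\cQ(\Mar(0)\setminus\SR)\le C\,\frac{(\sqrt d+\Lambda)(d+\ln(1/\delta))}{m}.
\]
\end{theorem}
The proof is in Appendix \ref{app:geometry}. Since $q\le1$, Euclidean attacks give $\cQ(\Mar(0))\ge1-\eta_+-\eta_-$. Thus Theorem \ref{thm:finite} keeps the attack terms of \cite[Theorem 3.3]{BHPS23}. It reduces the sample size needed for a further loss of $\varepsilon$ from $\tilde O(d^2/\varepsilon^2)$ to $O(d^{3/2}/\varepsilon)$.

\subsection{The sample complexity is the same for all log-concave distributions}
\begin{corollary}\label{cor:classical}
Let $\cP$ have a log-concave density, not necessarily isotropic, and give each label probability at least $p$. For the homogeneous class, assume also that $\cP$ is centered. Let $\mathrm{ab}(m)=1-\E\,\cP(\Agree(S))$ be the optimal abstention rate.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $m/d^{3/2}\to\infty$, then $\mathrm{ab}(m)=(\sqrt{2\pi/3}+o(1))\,d^{3/2}/m$.
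\item If $m/d^{3/2}\to0$, then $\mathrm{ab}(m)\to1$.
\item If $\varepsilon\to0$ at any speed, the least $m$ with $\mathrm{ab}(m)\le\varepsilon$ is $(\sqrt{2\pi/3}+o(1))\,d^{3/2}/\varepsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
The map to isotropic position preserves $\cH$ and $\mathrm{ab}(m)$, so assume that $\cP$ is isotropic. Theorem \ref{thm:main} gives $\mathrm{ab}(m)=\cP(|t|\le\Delta)+o(d^{3/2}/m)$. By Lemma \ref{lem:slices}(c), $\cP(|t|\le\Delta)=(2+o(1))f(0)\Delta$ when $\Delta\to0$. This proves (a), and (c) follows because $\mathrm{ab}$ is nonincreasing.

For (b), compare with sample size $\lceil\alpha d^{3/2}\rceil$ for a fixed $\alpha>0$. Chebyshev's inequality gives $(b^*)^2\le1/p$, and hence $\E t^2\le C$. Thus $\liminf\mathrm{ab}(m)\ge1-C\alpha^2$. Let $\alpha\to0$.
\end{proof}

Theorem \ref{thm:main} also gives the curve between (a) and (b). For example, for standard Gaussian data, a homogeneous target and $m\sim\alpha d^{3/2}$, the abstention rate tends to $\Pr(|g|\le\pi/(\sqrt3\,\alpha))$, where $g\sim N(0,1)$.

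\section{Implementation by linear programming}\label{sec:lp}
In this section attacks are Euclidean. Let
\[
\cC=\{(w,b):\ y_i(\ip w{x_i}-b)\ge0\text{ for all }i\},
\]
with $b=0$ for the homogeneous class. At training time, find a pair $(\hat w,\hat b)$ that satisfies all the constraints strictly, and scale it so that $|\hat w|=1$. Then compute
\[
\vartheta^2=\sum_{j=1}^d\ \sup_{(w,b)\in\cC_1}(w_j-\hat w_j)^2,\qquad\text{where }\ \cC_1=\{(w,b)\in\cC:\ \ip w{\hat w}=1\}.
\]
This takes $2d+1$ linear programs. If the first step fails or $\vartheta=\infty$, abstain everywhere. At a test point $z$, put $y=\sign(\ip{\hat w}z-\hat b)$ and solve
\[
\mathrm{val}(z)=\inf_{(w,b)\in\cC_1}y(\ip wz-b).
\]
Abstain if $\mathrm{val}(z)\le0$, and otherwise predict $y$. The radius is $\mathrm{val}(z)/\sqrt{1+\vartheta^2}$ under ST, and under IA when $y=+1$. In the remaining cases it is infinite.

\begin{theorem}\label{thm:lp}
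This learner is robustly-reliable, and it has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $m\ge C(d+\ln\frac1\delta)$. With probability at least $1-\delta$, at every $z$ whose optimal ST radius $r^*(z)$ is positive, its ST radius is at least $\big(1-Cd(d+\ln\frac1\delta)^2/m^2\big)\,r^*(z)$.
\item If $d\to\infty$, $m/d^{3/2}\to\infty$ and $\Lambda=O(1)$, its safely-reliable region $\SR^{\rm LP}$ satisfies $(m/d^{3/2})\,\cQ(\SR^{\rm LP}\triangle\Mar(\Delta))\to0$ in probability.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:lp}. The learner uses no information about $\cP$ or $\cQ$, and its certificates are valid on every realizable sample.

\section{Reliable correctness under distribution shift}
Theorems \ref{thm:main} and \ref{thm:finite} assume no bound on the density ratio of $\cP$ and $\cQ$. In Theorem \ref{thm:finite} the cost of a mean shift vanishes as $m$ grows, and a shift of length $O(\sqrt d)$ changes only the constant. Without attacks, we obtain the first-order behavior of the $\cP{\to}\cQ$ reliable correctness of \cite{BHPS23}, which for the optimal learner is $\E\,\cQ(\Agree(S))$.

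\begin{corollary}\label{cor:shift}
Suppose that each label also has $\cQ$-probability at least $p$, that $|\mu|=o(\sqrt d)$, and that $m/d^{3/2}\to\infty$. Then
\[
1-\E_{S\sim\cP^m}\cQ(\Agree(S))=(1+o(1))\sqrt{\frac{2\pi}3}\cdot\frac{q(0)}{f(0)}\cdot\frac{d^{3/2}}m .
\]
\end{corollary}
\begin{proof}
Lemma \ref{lem:slices}(c), applied to $\cQ$, gives $q(0)\ge c$ and $\cQ(|t|\le\Delta)=(2+o(1))q(0)\Delta$. Apply Theorem \ref{thm:main} with $\eta_1=\eta_2=0$.
\end{proof}

\section{Discussion}
The version space characterization of \cite{BHPS23} is exact for every class, and what we have sharpened is its quantitative form for halfspaces. There, the attack, the shift and the finite sample together reduce to a calculation on the real line. Our proof takes several limits in succession and gives no explicit rate for the error in Theorem \ref{thm:main}. It also keeps $p$ fixed. Finding the second-order term, and treating very unbalanced targets or noisy labels, are natural next problems.

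\begin{thebibliography}{KMTT19}
\bibitem[ALPT11]{ALPT11} R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. \emph{Constructive Approximation}, 2011. arXiv:0904.4723.
\bibitem[BBHS22]{BBHS22} M.-F. Balcan, A. Blum, S. Hanneke and D. Sharma. Robustly-reliable learners under poisoning attacks. \emph{COLT}, 2022.
\bibitem[BHPS23]{BHPS23} M.-F. Balcan, S. Hanneke, R. Pukdee and D. Sharma. Reliable learning in challenging environments. \emph{NeurIPS}, 2023. arXiv:2304.03370.
\bibitem[BHPS25]{BHPS25} A. Blum, S. Hanneke, C. Pabbaraju and D. Saless. Proofs as explanations: short certificates for reliable predictions. arXiv:2504.08377, 2025.
\bibitem[BHRS17]{BHRS17} I. B\'ar\'any, D. Hug, M. Reitzner and R. Schneider. Random points in halfspheres. \emph{Random Structures \& Algorithms}, 2017.
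\bibitem[BKL26]{BKL26} P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.
\bibitem[BL13]{BL13} M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. \emph{COLT}, 2013.
\bibitem[CFP19]{CFP19} T. Courtade, M. Fathi and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann.\ Inst.\ H. Poincar\'e Probab.\ Statist.}, 2019.
\bibitem[CRT06]{CRT06} E. Cand\`es, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm.\ Pure Appl.\ Math.}, 2006.
\bibitem[EK18]{EK18} N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab.\ Theory Related Fields}, 2018.
\bibitem[EW10]{EW10} R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. \emph{JMLR}, 2010.
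\bibitem[EW12]{EW12} R. El-Yaniv and Y. Wiener. Active learning via perfect selective classification. \emph{JMLR}, 2012.
\bibitem[HL23]{HL23} H. Hu and Y. M. Lu. Universality laws for high-dimensional learning with random features. \emph{IEEE Trans.\ Inform.\ Theory}, 2023.
\bibitem[JLV20]{JLV20} H. Jiang, Y. T. Lee and S. Vempala. A generalized central limit conjecture for convex bodies. \emph{Geometric Aspects of Functional Analysis}, 2020.
\bibitem[Kab23]{Kab23} Z. Kabluchko. Face numbers of high-dimensional Poisson zero cells. \emph{Proc.\ Amer.\ Math.\ Soc.}, 2023. arXiv:2110.08201.
\bibitem[Kla23]{Kla23} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.
\bibitem[KLT09]{KLT09} A. Klivans, P. Long and A. Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. \emph{RANDOM}, 2009.
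\bibitem[KM15]{KM15} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{IMRN}, 2015.
\bibitem[KMTT19]{KMTT19} Z. Kabluchko, A. Marynych, D. Temesvari and C. Th\"ale. Cones generated by random points on half-spheres and convex hulls of Poisson point processes. \emph{Probab.\ Theory Related Fields}, 2019.
\bibitem[Liu26]{Liu26} T. Liu. Stein kernels and normal approximation for log-concave bilinear forms. arXiv:2608.27657, 2026.
\bibitem[Lou26]{Lou26} C. Louart. A central limit theorem for regularized M-estimators. arXiv:2608.15034, 2026.
\bibitem[LV07]{LV07} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.
\bibitem[McC97]{McC97} R. McCann. A convexity principle for interacting gases. \emph{Adv.\ Math.}, 1997.
\bibitem[MS22]{MS22} A. Montanari and B. Saeed. Universality of empirical risk minimization. \emph{COLT}, 2022.
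\bibitem[RS88]{RS88} R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. \emph{AAAI}, 1988.
\bibitem[Sha26]{Sha26} D. Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.
\bibitem[TOH14]{TOH14} C. Thrampoulidis, S. Oymak and B. Hassibi. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837, 2014.
\bibitem[YLTL26]{YLTL26} C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.
\bibitem[ZC14]{ZC14} C. Zhang and K. Chaudhuri. Beyond disagreement-based agnostic active learning. \emph{NeurIPS}, 2014.
\end{thebibliography}

\appendix

\section{Additional related work}\label{app:related}
\textbf{Reliability.} The abstention rate is closely tied to disagreement-based active learning \cite{EW12}. Recent bounds on the disagreement coefficient beyond log-concavity appear in \cite{Sha26}. Allowing a small error on the accepted points removes the extra factor $\sqrt d$ \cite{ZC14}. Corollary \ref{cor:classical} shows that, for error-free certificates, no log-concave distribution avoids it. Reliability under poisoning is studied in \cite{BBHS22}, and the length of certificates in \cite{BHPS25}.

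\noindent\textbf{Gaussian comparison.} Appendix \ref{app:comparison} uses the leave-one-out expansion of \cite{EK18} within a Lindeberg argument, as in \cite{HL23}; see also \cite{MS22}. Related results for non-Gaussian designs are in \cite{Lou26,YLTL26}. The Stein kernel construction is from \cite{CFP19}. Normal approximation for inner products of log-concave vectors is studied in \cite{JLV20}, and with Stein kernels in \cite{Liu26}. We use the comparison only as a tool, and prove it in the form needed for slices, which are neither identically distributed nor exactly isotropic.

\noindent\textbf{Convex geometry.} Lemma \ref{lem:local} is a small-ball argument in the manner of \cite{KM15}. For homogeneous halfspaces, the radius that it gives for the version space is already in \cite{BL13}. The block decomposition in Lemma \ref{lem:repair} is from \cite{CRT06}. A dimension-free Poincar\'e inequality is presented in \cite{BKL26}, but the logarithmic bound of \cite{Kla23} suffices here.

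\section{Tools and slices of log-concave distributions}\label{app:tools}
We use the following known results, in which all constants are absolute.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item \emph{Basic facts} \cite{LV07,KLT09}. Marginals of log-concave functions are log-concave. An isotropic log-concave density on $\R$ or $\R^2$ is at most $Ce^{-c|x|}$, and is at least $c$ on $\{|x|\le1/9\}$. On $\R$ it is at most $1$ and gives mass at least $1/e$ to each side of $0$.

\item \emph{Poincar\'e inequality} \cite{Kla23}. A log-concave vector $X\in\R^n$ with covariance $\Sigma$ satisfies $\Var\psi(X)\le C_P\,\E|\nabla\psi(X)|^2$ for locally Lipschitz $\psi$, with $C_P\le C\|\Sigma\|_\op\log(2n)$. As usual, the inequality passes to products with the largest of the constants. It also implies $\|\psi-\E\psi\|_{L^j}\le Cj\sqrt{C_P}\,\||\nabla\psi|\|_{L^j}$ for $j\ge2$.

\item \emph{Displacement interpolation} \cite{McC97}. Two densities $\varphi_0,\varphi_1$ on $\R^n$ with finite second moments have a coupling $(Y_0,Y_1)$ with the following property. For each $s\in[0,1]$, the vector $Y_s=(1-s)Y_0+sY_1$ has a density $\varphi_s$, and $\varphi_s(Y_s)\le\varphi_0(Y_0)^{1-s}\varphi_1(Y_1)^s$ almost surely. This is the Jacobian equation for the optimal transport map combined with concavity of $\log\det$.

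\item \emph{Restricted isometry} \cite[Theorem 3.3]{ALPT11}. Let $\xi_1,\dots,\xi_N\in\R^n$ be independent and centered, with $\|\ip{\xi_i}e\|_{\psi_1}\le\psi$ for all unit $e$. Let $1\le k\le\min(n,N)$. Except with probability $Ce^{-c\sqrt k}+2\Pr(\max_i||\xi_i|^2/n-1|\ge1/4)$, every $k$-sparse unit vector $\lambda$ satisfies
\[
\Big|\frac1n\Big|\sum_i\lambda_i\xi_i\Big|^2-1\Big|\le C(\psi+2)^2\sqrt{\frac kn}\,\log\frac{eN\sqrt n}{k^{3/2}}+\frac14 .
\]

\item \emph{Convex Gaussian min-max theorem} \cite[Theorem II.1]{TOH14}. Let $u\in\R^n$ and $\lambda\in\R^N$ range over compact convex sets, and let $\psi(u,\lambda)$ be continuous and convex-concave. Let $G,\mathbf g,\mathbf h$ have independent standard Gaussian entries. Put
\[
Y=\min_u\max_\lambda\{\lambda^\top Gu+\psi\},\qquad Y'=\min_u\max_\lambda\{|u|\ip{\mathbf g}\lambda+|\lambda|\ip{\mathbf h}u+\psi\}.
\]
Then $\Pr(|Y-v|>\varepsilon)\le2\Pr(|Y'-v|\ge\varepsilon)$ for all $v\in\R$ and $\varepsilon>0$.
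\end{enumerate}

From now on, $n=d-1$. We write a point as $x=(t,x')$, where $t=t(x)$ and $x'\in\R^n$ is its projection onto the orthogonal complement of $w^*$. One-dimensional densities are taken to vanish outside the interior of their support. The next lemma applies to $\cP$, and to $\cQ$ after subtracting the projected mean $\mu'$ from $x'$.

\begin{lemma}\label{lem:slices}
Let $(T,X')\in\R\times\R^n$ be log-concave with identity covariance and $\E X'=0$. Let $g$ be the density of $T$. Where $g(t)>0$, let $\nu_t$, $M_t$ and $\Sigma_t$ be the mean, second moment matrix and covariance of $X'$ given $T=t$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $|\nu_t|^2\le\|M_t\|_\op\le C/g(t)$ and $\Sigma_t\succeq c\,g(t)^2I$.
\item $\|M_t-I\|_\HS^2\le C(\log d)/g(t)$.
\item Suppose $\Pr(T>0),\Pr(T<0)\ge p$. For $|t|\le c$ we have $g(t)\ge c$, $|g(t)-g(0)|\le C|t|$ and $|\nu_t-\nu_0|\le C\sqrt{|t|}$.
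\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a unit vector $e$, the density $g_e(t,z)$ of $(T,\ip e{X'})$ is at most $Ce^{-c|z|}$ by (T1). Hence $g(t)\,e^\top M_te\le C$. The conditional density of $\ip e{X'}$ is at most $C/g(t)$, which forces its variance to be at least $c\,g(t)^2$.

(b) Choose $t_0\in\{\E T\pm1/9\}$ with $|t-t_0|\ge1/9$. Then $g(t_0)\ge c\ge c\,g(t)$. Let $\varphi$ be the joint density. Apply (T3) to $\varphi_0=\varphi(t_0,\cdot)/g(t_0)$ and $\varphi_1=\varphi(t,\cdot)/g(t)$. With $t_s=(1-s)t_0+st$, log-concavity gives $\varphi_s\le C\varphi(t_s,\cdot)/g(t)$ almost everywhere.

For a symmetric matrix $A$ with $\|A\|_\HS=1$, put $\psi(s)=\E[Y_s^\top AY_s]-\tr A$. By Jensen's inequality, the substitution $s\mapsto t_s$ and (T2),
\[
\int_0^1\psi(s)^2ds\le\frac C{g(t)}\int_0^1\!\!\int(z^\top Az-\tr A)^2\varphi(t_s,z)\,dz\,ds\le\frac{C\Var(X'^\top AX')}{g(t)}\le\frac{C\log d}{g(t)}.
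\]
Since $\psi$ is a polynomial of degree at most two, $\psi(1)^2\le C\int_0^1\psi^2$. Finally, $\psi(1)=\tr(A(M_t-I))$, and we maximize over $A$.

(c) Since $g\le1$, both $[p/2,\infty)$ and $(-\infty,-p/2]$ have mass at least $p/2$. By Chebyshev's inequality, all but $p/4$ of the mass lies in an interval of length $4/\sqrt p$. Each of the two half-lines therefore contains a point where $g\ge p^{3/2}/16$. By log-concavity, the same bound holds on $[-p/2,p/2]$.

For $t$ in this interval and $0\le\theta\le c$, the bound on $g_e$ gives
\[
\log\int e^{\theta z}g_e(t,z)\,dz=\log g(t)+\theta\ip e{\nu_t}+O(\theta^2).
\]
The left side is concave in $t$ by (T1), and it is bounded in absolute value by $C$. It is therefore $C$-Lipschitz on $[-p/4,p/4]$. Taking $\theta=0$ proves the claim about $g$. Subtracting this case gives $\theta|\ip e{\nu_t-\nu_0}|\le C|t|+C\theta^2$. Take $\theta=\sqrt{|t|}$.
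\end{proof}

\begin{definition}[Regular vectors]
For $L\ge1$, a random vector in $\R^n$ is $L$-regular if it is centered, has a log-concave density, and its covariance satisfies $\|\Sigma\|_\op\le L$ and $\|\Sigma-I\|_\HS\le L\log n$.
\end{definition}
By Lemma \ref{lem:slices}(a,b), for $n\ge2$ a centered slice with $g(t)\ge\kappa$ is $L$-regular, with $L$ depending only on $\kappa$.

We write $Y\prec a$, or $Y=O_\prec(a)$, if $\|Y\|_{L^j}\le C_j(\log n)^{C_j}a$ for every $j\ge1$. Here $C_j$ depends only on $j$ and on parameters that are held fixed. Such bounds can be added and multiplied, by the Minkowski and H\"older inequalities. For an $L$-regular $\xi$, a fixed unit vector $e$ and a fixed matrix $A$ with $\|A\|_\op\le1$, (T2) gives
\begin{equation}\label{eq:forms}
\ip e\xi\prec1,\qquad|\xi|\prec\sqrt n,\qquad\xi^\top A\xi-\tr A\prec\sqrt n .
\end{equation}
The last bound also uses $|\tr(A(\Sigma-I))|\le\sqrt n\,L\log n$.

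\begin{lemma}\label{lem:rip}
Let $X$ have $N\le2Kn$ independent $L$-regular columns, where $1\le K\le\log^3n$. There is $c_L>0$ such that, for $k=\lfloor c_Ln/K\rfloor$ and with probability $1-O(1/n)$,
\[
\tfrac12|\lambda|\le|X\lambda|/\sqrt n\le2|\lambda|\qquad\text{for all $k$-sparse }\lambda.
\]
If $K$ is fixed, then also $\|X\|_\op\prec\sqrt n$.
\end{lemma}
\begin{proof}
Add Gaussian columns so that $N=\lfloor2Kn\rfloor$. By (T1), we may apply (T4) with $\psi=C\sqrt L$. The first term in its bound is at most $CL\sqrt{c_L/K}\,\log(CK^{5/2}c_L^{-3/2})$. This is below $1/4$ for all $K\ge1$ if $c_L$ is small. The failure probability is $O(1/n)$ by \eqref{eq:forms} and a union bound.

For fixed $K$, splitting the columns into blocks of size $k$ gives $\|X\|_\op=O(\sqrt n)$ with probability at least $1/2$. The operator norm is a $1$-Lipschitz function of the entries, so (T2) gives all the moment bounds.
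\end{proof}

\section{Proof details for the geometry of the version space}\label{app:geometry}
Almost surely, all training margins $t_i=t(x_i)$ are nonzero, and we assume this throughout. Define
\[
Z=\{(u,b)\in\R^n\times\R:\ y_i(\ip u{x_i'}+b)\le|t_i|\text{ for all }i\},
\]
with the extra constraint $b=0$ for the homogeneous class. Let $h_{u,b}(x)=\sign(t-\ip u{x'}-b)$. If $(u,b)\in Z$ and $0\le s<1$, then $h_{su,sb}$ is consistent with $S$.

When $Z$ is bounded, every consistent hypothesis equals $h_{u,b}$ for some $(u,b)\in Z$. To see this, write the hypothesis as $\sign(w_1t-\ip u{x'}-b)$ with $(w_1,u)\ne0$. Then $y_i(\ip u{x_i'}+b)\le w_1|t_i|$ for all $i$. If $w_1\le0$, the ray through $(u,b)$ lies in $Z$. This forces $(u,b)=0$ and then $w_1=0$, a contradiction. So $w_1>0$, and we may divide by it.

\begin{lemma}\label{lem:local}
There are $C_0,C_1,c_1$ such that the following holds whenever $C_0(d+\ln\frac1\delta)/m\le\theta_0\le c_1$. With probability at least $1-\delta$, every $(u,b)\in\R^{n+1}$ that satisfies the constraints with $|t_i|\le\theta_0$ has $|(u,b)|\le C_1\theta_0$.
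\end{lemma}
\begin{proof}
Fix a unit vector $(u,b)$ and put $b'=b+\ip u{\nu_0}$. Then $|u|+|b'|\ge c$. Draw $x$ from $\cP$ conditioned on $|t|\le\theta_0$, and let $y$ be its label. If $c_1$ is small, Lemma \ref{lem:slices}(c) shows that $yb'=|b'|$ with probability at least $1/3$.

Given $t$, the variable $y\ip u{x'-\nu_t}$ is centered and log-concave, with variance at least $c|u|^2$. By (T1), it is at least a tenth of its standard deviation with probability at least $1/e-1/10>1/4$. Hence, with probability at least $1/12$,
\[
y(\ip u{x'}+b)\ge c|u|+|b'|-C\sqrt{\theta_0}\ge c_0,
\]
for a constant $c_0>0$, provided $c_1$ is small.

The sets $\{y(\ip u{x'}+b)\ge c_0\}$ are halfspaces in the variable $(yx',y)$, so their VC dimension is at most $d+1$. The slab $\{|t|\le\theta_0\}$ has mass at least $c\theta_0$. For large $C_0$, the Chernoff bound shows that it contains at least $cC_0(d+\ln\frac1\delta)$ sample points with probability $1-\delta/2$. Given their number, these points are i.i.d.\ from the conditional law. By VC uniform convergence, with probability $1-\delta/2$ each of the above sets contains one of them. For a feasible $(u,b)\ne0$, applying this to its direction gives $c_0|(u,b)|\le\theta_0$.
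\end{proof}

\begin{lemma}\label{lem:geometry}
Let $x=(t,x')$ have $t\ne0$ and label $y$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $x\in\SR$, then $|t|\ge\bar\eta_y$.
\item Suppose that $Z$ lies in the Euclidean ball of radius $\theta$ about $0$. Put $D(x)=\max_{(u,b)\in Z}y(\ip u{x'}+b)$. Then
\[
|t|>\bar\eta_y+D(x)+\theta\Lambda\ \Longrightarrow\ x\in\SR\ \Longrightarrow\ |t|\ge\bar\eta_y+D(x)-\theta\Lambda .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U=\B^o(x,\eta_y)\cup\{x\}$. For each of the four losses, the definitions give two facts.
\begin{itemize}[leftmargin=*]
\item If all consistent hypotheses equal $y$ on $\B(x,\eta_y)$, then $x\in\SR$.
\item If $x\in\SR$, then every point of $U$ with true label $y$ lies in $\Agree(S)$.
\end{itemize}
For ST, the second fact holds because each point of $U$ either lies in $\B(x,\eta_1)$ or is at distance less than $\eta_2$ from it. Put $\psi_{u,b}(z)=y(t(z)-\ip u{z'}-b)$.

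(a) If $|t|<\bar\eta_y$, the open ball $U$ contains a point $z$ with $t(z)=0$ and $z'\ne0$. For $u$ a small positive multiple of $yz'$, the hypothesis $h_{u,0}$ is consistent and $\psi_{u,0}(z)<0$. It therefore misclassifies nearby points of $U$ whose true label is $y$. By the second fact, $x\notin\SR$.

(b) The minimum of $\psi_{u,b}$ on $\B(x,\eta_y)$ is
\[
|t|-y(\ip u{x'}+b)-\eta_y\|(1,-u)\|_*.
\]
The last term differs from $\bar\eta_y$ by at most $\eta_y\|(0,u)\|_*\le\theta\Lambda$. The first implication now follows from the first fact.

If $x\in\SR$, then by (a) all of $U$ has true label $y$, and so $U\subseteq\Agree(S)$. Thus $\psi_{su,sb}\ge0$ on $U$ for all $(u,b)\in Z$ and $0\le s<1$. Pass to the closure of $U$, let $s\to1$, and choose $(u,b)$ attaining $D(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
The first claim is Lemma \ref{lem:geometry}(a). Suppose that $Z$ lies in the ball of radius $\theta$, and let $\omega\ge2\theta(1+2\Lambda)$. For $x\in\Mar(\omega)\setminus\SR$, put $s=|t|-\bar\eta_y>\omega$. Lemma \ref{lem:geometry}(b) gives $s\le\theta(|x'-\mu'|+1+2\Lambda)$, and hence $|x'-\mu'|\ge s/(2\theta)$. By Lemma \ref{lem:slices}(a), $q(t)\,\E_\cQ[|x'-\mu'|^2\mid t]\le Cd$. Markov's inequality on each slice yields
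\begin{equation}\label{eq:tail}
\cQ(\Mar(\omega)\setminus\SR)\le\int_\omega^\infty\frac{Cd\theta^2}{s^2}\,ds=\frac{Cd\theta^2}\omega .
\end{equation}
Also $\cQ(\Mar(0)\setminus\Mar(\omega))\le2\omega$, since $q\le1$. Choosing $\omega=2\theta(\sqrt d+2\Lambda)$ gives $\cQ(\Mar(0)\setminus\SR)\le C\theta(\sqrt d+\Lambda)$.

Put $\theta_0=C_0(d+\ln\frac1\delta)/m$. If $\theta_0\le c_1$, Lemma \ref{lem:local} lets us take $\theta=C_1\theta_0$. Otherwise the claimed bound exceeds $1$ when $C$ is large.
\end{proof}

\section{Gaussian comparison for penalized problems}\label{app:comparison}
\begin{lemma}\label{lem:comparison}
Fix $L\ge1$ and $\gamma>0$. Let $N\le Ln$, and let $\xi_0,\dots,\xi_N$ be independent and $L$-regular. Let $\ell_i:\R\to[0,\infty)$ be convex and $C^2$. Assume that $\ell_i(0)$, $|\ell_i'(0)|$, $\sup\ell_i''$ and the Lipschitz constant of $\ell_i''$ are at most $L$. Let $F$ and $\hat u$ be the minimum and the minimizer of
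\begin{equation}\label{eq:H}
H(u)=\frac\gamma2|u|^2-\frac{\ip u{\xi_0}}{\sqrt n}+\frac1n\sum_{i=1}^N\ell_i(\ip u{\xi_i}).
\end{equation}
Let $F^G$ be the minimum when $\xi_0=\sqrt n\,e_1$ and $\xi_1,\dots,\xi_N$ are standard Gaussian. Then, for every fixed unit vector $e$,
\[
F-\E F^G\prec n^{-1/2},\qquad F^G-\E F^G\prec n^{-1/2},\qquad\ip{\hat u}e\prec n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $X$ be the matrix with columns $\xi_1,\dots,\xi_N$. By Lemma \ref{lem:rip}, $\|X\|_\op\prec\sqrt n$. By (T2), the data $(\xi_0,X)$ have Poincar\'e constant $O(\log n)$.

\medskip\noindent\textbf{Step 1: concentration.} From $H(\hat u)\le H(0)\le L^2$ we get $|\hat u|\prec1$. Let $\boldsymbol\ell'$ and $\boldsymbol\ell''$ be the vectors of derivatives of the $\ell_i$ at $\ip{\hat u}{\xi_i}$. Then $|\boldsymbol\ell'|\le L\sqrt N+L\|X\|_\op|\hat u|\prec\sqrt n$. The minimizer solves
\begin{equation}\label{eq:stationary}
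\gamma\hat u=\xi_0/\sqrt n-X\boldsymbol\ell'/n .
\end{equation}
By the implicit function theorem it is a $C^1$ function of the data. Its derivative $\dot u$ in the direction $(\dot\xi_0,\dot X)$ satisfies
\[
\nabla^2H(\hat u)\,\dot u=\dot\xi_0/\sqrt n-\dot X\boldsymbol\ell'/n-X\operatorname{diag}(\boldsymbol\ell'')\dot X^\top\hat u/n .
\]
Since $\nabla^2H\succeq\gamma I$, the Jacobian $D\hat u$ has operator norm $\prec n^{-1/2}$. Moreover, $|\nabla F|^2=|\hat u|^2/n+|\boldsymbol\ell'|^2|\hat u|^2/n^2\prec1/n$. By (T2), $F-\E F\prec n^{-1/2}$. The same argument applies to $F^G$.

Put $v=\hat u-\E\hat u$ and $\Gamma=\E vv^\top$. By (T2), $\ip ve\prec n^{-1/2}$ for every fixed unit $e$. Summing over rows gives $|Av|\prec n^{-1/2}\|A\|_\HS$ for every fixed matrix $A$. The gradient of $v^\top Av$ has norm at most $\|D\hat u\|_\op|(A+A^\top)v|$. Therefore
\begin{equation}\label{eq:conc}
\|\Gamma\|_\op\prec\frac1n,\qquad\|\Gamma\|_\HS\prec\frac1{\sqrt n},\qquad v^\top Av-\tr(\Gamma A)\prec\frac{\|A\|_\HS}n .
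\end{equation}

\medskip\noindent\textbf{Step 2: removing one term.} Fix $i\ge1$, and write $\xi=\xi_i$ and $\ell=\ell_i$. Let $H^-$ be $H$ without its $i$th term, with minimum $F^-$ and minimizer $u^-$. Step 1 applies to this problem too. Put
\[
B=\nabla^2H^-(u^-),\qquad\chi=\frac{\tr B^{-1}}n\in(0,1/\gamma],\qquad W=\ip{u^-}\xi\prec1 .
\]
Let $\phi(z)=\min_r\{\ell(r)+(z-r)^2/(2\chi)\}$. The random function $\phi$ and the pair $(u^-,B)$ are jointly independent of $\xi$. The minimizing $r$ solves $r+\chi\ell'(r)=z$, and
\[
\phi'(z)=\ell'(r),\qquad\phi''(z)=\frac{\ell''(r)}{1+\chi\ell''(r)}.
\]
It follows that $|\phi'|\le|\ell'|$, that $0\le\phi''\le L$, and that $\phi''$ is $L$-Lipschitz. We claim that
\begin{equation}\label{eq:loo}
|\hat u-u^-|\prec n^{-1/2},\qquad\ell'(\ip{\hat u}\xi)-\phi'(W)\prec n^{-1/2},\qquad n(F-F^-)-\phi(W)\prec n^{-1/2}.
\end{equation}

Let $r$ be the minimizer for $z=W$. Put $\lambda=\ell'(r)=\phi'(W)\prec1$, $w=-\lambda B^{-1}\xi/n$ and $\tilde u=u^-+w$. Conditioning on all the vectors except $\xi$ and using \eqref{eq:forms}, we obtain
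\[
\xi^\top B^{-1}\xi/n-\chi\prec n^{-1/2},\qquad|w|\prec n^{-1/2},\qquad\ip w{\xi_j}\prec n^{-1/2}\quad(j\ne i).
\]
In particular, $\ip{\tilde u}\xi=r+O_\prec(n^{-1/2})$. Expand $\nabla H^-$ around $u^-$ and use $Bw=-\lambda\xi/n$. This gives
\[
\nabla H(\tilde u)=\frac{\ell'(\ip{\tilde u}\xi)-\lambda}n\,\xi+\frac1n\sum_{j\ge1,\,j\ne i}\epsilon_j\xi_j,\qquad|\epsilon_j|\le L\ip w{\xi_j}^2\prec\frac1n .
\]
The vector $(\epsilon_j)$ has norm $\prec n^{-1/2}$, so both terms have norm $\prec1/n$. Strong convexity gives $|\hat u-\tilde u|\prec1/n$ and $H(\tilde u)-F\prec n^{-2}$. The first two claims in \eqref{eq:loo} follow. For the third, a second-order expansion gives
\begin{align*}
n(H(\tilde u)-F^-)&=\frac n2\,w^\top Bw+O\Big(\sum_{j\ge1,\,j\ne i}|\ip w{\xi_j}|^3\Big)+\ell(\ip{\tilde u}\xi)\\
&=\frac{\chi\lambda^2}2+\ell(r)+O_\prec(n^{-1/2})=\phi(W)+O_\prec(n^{-1/2}).
\end{align*}

For the rest of the proof, $v=u^--\E u^-$ and $\Gamma=\E vv^\top$. These satisfy \eqref{eq:conc}. We use the following observation twice. Let $\psi$ be a random $L$-Lipschitz function with $\E|\psi(0)|<\infty$, and suppose that $(\psi,v)$ is independent of $\xi$. Then $x\mapsto\E\psi(\ip vx)$ is $L\|\Gamma\|_\op^{1/2}$-Lipschitz. By (T2),
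\begin{equation}\label{eq:flat}
\Var\big(\E[\psi(\ip v\xi)\mid\xi]\big)\prec1/n .
\end{equation}

\medskip\noindent\textbf{Step 3: the minimizer is nearly centered.} Write $\E\hat u=ae$, with $a\ge0$ and $|e|=1$. By \eqref{eq:stationary},
\[
\gamma a=-\frac1n\sum_{i=1}^N\E\big[\ell_i'(\ip{\hat u}{\xi_i})\ip e{\xi_i}\big].
\]
Consider one summand, in the notation of Step 2. By \eqref{eq:loo}, $|\E u^--ae|\prec n^{-1/2}$, and so
\[
\ell'(\ip{\hat u}\xi)=\phi'\big(\ip v\xi+a\ip e\xi\big)+O_\prec(n^{-1/2}).
\]
Since $\phi'$ is nondecreasing, $\phi'(\ip v\xi+a\ip e\xi)\ip e\xi\ge\phi'(\ip v\xi)\ip e\xi$. The expectation of the right side is $O_\prec(n^{-1/2})$, by \eqref{eq:flat} and $\E\ip e\xi=0$. Summing over $i$ gives $a\prec n^{-1/2}$. Together with Step 1, this proves the last assertion of the lemma. It also gives $|\E u^-|\prec n^{-1/2}$. Hence, by \eqref{eq:loo},
\begin{equation}\label{eq:increment}
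n\,\E(F-F^-)=\E\phi(\ip v\xi)+O_\prec(n^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Step 4: normal approximation.} Let $\Sigma$ be the covariance of $\xi$, and let $\xi^{(j)}$ be its $j$th coordinate. Consider the functional $\nabla\psi\mapsto\E[\xi^{(j)}\psi(\xi)]$ on gradients of Lipschitz $C^1$ functions. By (T2), it is well defined and has $L^2$ norm at most $\sqrt{C_P\Sigma_{jj}}$. The Riesz representation theorem gives a matrix $\tau=\tau(\xi)$, with rows $\tau_j$, such that
\[
\E[\xi^{(j)}\psi(\xi)]=\E\ip{\tau_j}{\nabla\psi(\xi)},\qquad\E\|\tau\|_\HS^2\le C_P\tr\Sigma\prec n.
\]
Taking $\psi$ linear shows that $\E\tau=\Sigma$.

Let $\sigma^2=\tr\Gamma$, and let $g\sim N(0,1)$ be independent of everything else. Put $W_s=\sqrt s\ip v\xi+\sqrt{1-s}\,\sigma g$. Integration by parts in $\xi$ and in $g$ gives, for $0<s<1$,
\[
\frac d{ds}\E\phi(W_s)=\frac12\E\big[(v^\top\tau v-\sigma^2)\,\phi''(W_s)\big].
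\]
Decompose
\[
v^\top\tau v-\sigma^2=\big(v^\top\tau v-\tr(\Gamma\tau)\big)+\tr(\Gamma(\tau-\Sigma))+\tr(\Gamma(\Sigma-I)).
\]
Each part contributes $O_\prec(n^{-1/2})$ to the expectation.
\begin{itemize}[leftmargin=*]
\item For the first, condition on $\xi$ and use \eqref{eq:conc}, $|\phi''|\le L$ and $\E\|\tau\|_\HS\prec\sqrt n$.
\item The second is a centered function of $\xi$, with $L^2$ norm at most $\|\Gamma\|_\HS(\E\|\tau\|_\HS^2)^{1/2}\prec1$. Its contribution is its covariance with $\E[\phi''(W_s)\mid\xi]$. The latter has variance $\prec1/n$ by \eqref{eq:flat}.
\item The third is at most $\|\Gamma\|_\HS\,L\log n$ in absolute value.
\end{itemize}
Integrating over $s$ and using \eqref{eq:increment}, we find
\[
\E F=\E F^-+\frac1n\E\phi(\sigma g)+O_\prec(n^{-3/2}).
\]

\medskip\noindent\textbf{Step 5: replacement.} The first two terms on the right do not depend on the law of $\xi_i$. A standard Gaussian vector is $L$-regular. We may therefore replace $\xi_1,\dots,\xi_N$ by Gaussians one at a time, changing $\E F$ by $O_\prec(n^{-1/2})$ in total. By rotation invariance, we may then take $\xi_0=|\xi_0|e_1$. Replacing $|\xi_0|$ by $\sqrt n$ changes the minimum by at most $\big||\xi_0|/\sqrt n-1\big|$ times the larger norm of the two minimizers. This is $\prec n^{-1/2}$ by \eqref{eq:forms}. Thus $\E F-\E F^G\prec n^{-1/2}$, and Step 1 completes the proof.
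\end{proof}

\section{The support function of the version space}\label{app:value}
Put $\rho=n/(2f(0)m)$. The slab $\{|t|\le\rho\}$ contains about $n$ training points. We write $o_P(1)$ for a term that tends to zero in probability.

\begin{proposition}\label{prop:value}
Let $d\to\infty$ and $m\ge d^{5/4}$. Let $\xi_0$ be independent of $S$ and $L$-regular, with $L$ fixed. For both classes of halfspaces,
\[
\frac1{\rho\sqrt n}\max_{(u,b)\in Z}\ip u{\xi_0}\ \longrightarrow\ \sqrt{\frac{2\pi}3}\qquad\text{in probability.}
\]
\end{proposition}

The rest of this appendix proves the proposition. Note that $\rho=O(n^{-1/4})$. Put $s_i=|t_i|/\rho$ and $I_K=\{i:s_i\le K\}$. For $K\in(0,\infty]$, define
\[
V_K^{\rm aff}=\sup\big\{\ip u{\xi_0}/\sqrt n:\ y_i(\ip u{x_i'}+b)\le s_i\text{ for all }i\in I_K\big\}.
\]
Let $V_K$ be the same supremum with $b=0$. For either class and every $K$, the quantity in the proposition lies between $V_\infty$ and $V_K^{\rm aff}$.

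Apply Lemma \ref{lem:local} with $\delta=e^{-d}$ and $\theta_0=K_0\rho$, for a large constant $K_0\ge4$. We obtain a constant $R$ such that the event
\[
\cE=\big\{\text{every $(u,b)$ feasible for $V_{K_0}^{\rm aff}$ has }|(u,b)|\le R\big\}
\]
has probability tending to one. On $\cE$, the set $Z$ lies in the ball of radius $R\rho$.

Call the margins $(t_i)$ \emph{typical} if, for both labels $y$ and all $s\in[\log^{-3}n,\log^3n]$,
\[
\Big|\#\{i\in I_s:\ y_i=y\}-\frac{sn}2\Big|\le\frac{sn}{\log n}.
\]
By Lemma \ref{lem:slices}(c), this count has expectation $(1+O(s\rho))\,sn/2$. Chernoff bounds on a geometric grid of ratio $1+\log^{-2}n$ show that the margins are typical with probability tending to one. For typical margins, $|I_s|\le2sn$ throughout the above range.

Put $\xi_i=y_i(x_i'-\nu_{t_i})$, where $\nu_t$ refers to $\cP$. Given the margins, these vectors are independent. For $s_i\le\log^3n$, Lemma \ref{lem:slices} shows that $\xi_i$ is $C$-regular and that $|\nu_{t_i}-\nu_0|=o(1)$ uniformly. Also $|\nu_0|\le C$. When we apply Lemmas \ref{lem:rip} and \ref{lem:comparison}, we condition on an arbitrary sequence of typical margins. Any resulting statement that holds with probability tending to one then holds unconditionally as well.

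\subsection{The penalized value}
Fix $K\ge K_0$, $\gamma\in(0,1]$ and $\beta\ge K$. With $U$ uniform on $[-1,1]$, let $\ell(z)=\frac\beta2\E(z+U/\beta)_+^2$. This function is convex, its second derivative is bounded and Lipschitz, and
\begin{equation}\label{eq:smooth}
\tfrac\beta2z_+^2\le\ell(z)\le\tfrac\beta2z_+^2+\tfrac1{2\beta}.
\end{equation}
For fixed $b\in\R$, let $H_b$ be the objective \eqref{eq:H} with the terms $\ell_i(z)=\ell(z+y_ib-s_i)$, $i\in I_K$. Let $F_b$ be its minimum. With $g\sim N(0,1)$, define
\begin{align*}
J_{K,b}(r)&=\frac12\sum_{y=\pm1}\int_0^K\E(rg+yb-s)_+^2\,ds,\\
\Phi(b)&=\max_{|a|\le r}\Big\{a-\frac\gamma2r^2-\frac\beta2\Big(\sqrt{J_{K,b}(r)}-\sqrt{r^2-a^2}\Big)_+^2\Big\}.
\end{align*}
The maximum is over both $a$ and $r$.

\begin{lemma}\label{lem:penalized}
We have $|F_b+\Phi(b)|\le K/\beta+o_P(1)$ and $\Phi(b)\le\Phi(0)$. Moreover, the limit $v_K=\lim_{\gamma\to0}\lim_{\beta\to\infty}\Phi(0)$ exists, and $v_K\to\sqrt{2\pi/3}$ as $K\to\infty$.
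\end{lemma}
\begin{proof}
Condition on typical margins. By Lemma \ref{lem:comparison}, we may pass to the Gaussian problem. By \eqref{eq:smooth}, we may then replace $\ell$ by $\frac\beta2z_+^2$ at a cost of at most $K/\beta$. With $\mathbf c=(s_i-y_ib)_{i\in I_K}$ and $G$ a Gaussian matrix, the resulting minimum is
\[
\min_u\max_{\lambda\ge0}\Big\{\frac{\lambda^\top(Gu-\mathbf c)}{\sqrt n}-\frac{|\lambda|^2}{2\beta}+\frac\gamma2|u|^2-u_1\Big\}.
\]
In the auxiliary problem of (T5), the maximum over $\lambda\ge0$ equals
\begin{equation}\label{eq:aux}
\frac\gamma2|u|^2-u_1+\frac\beta2\Big(\zeta(|u|)+\frac{\ip{\mathbf h}u}{\sqrt n}\Big)_+^2,\qquad\zeta(r)=\max_{\lambda\ge0,\,|\lambda|=1}\frac{\ip\lambda{r\mathbf g-\mathbf c}}{\sqrt n}.
\end{equation}
In both problems, comparison with $u=0$ confines the minimizer to a fixed ball. For $u$ in that ball, the maximizing $\lambda$ lies in another fixed ball with probability tending to one, because $\|G\|_\op$, $|\mathbf g|$, $|\mathbf h|$ and $|\mathbf c|$ are $O(\sqrt n)$. So (T5) applies.

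If $r\mathbf g-\mathbf c$ has a positive coordinate, then $\zeta(r)=|(r\mathbf g-\mathbf c)_+|/\sqrt n$. Otherwise $\zeta(r)$ lies between $0$ and the first coordinate of $(r\mathbf g-\mathbf c)/\sqrt n$, so the same equality holds up to $o_P(1)$. Typicality and the law of large numbers give $\zeta(r)\to\sqrt{J_{K,b}(r)}$ in probability. The convergence is uniform on bounded intervals, since $\zeta$ is $(|\mathbf g|/\sqrt n)$-Lipschitz.

Given $u_1=a$ and $|u|=r$, the least value of $\ip{\mathbf h}u/\sqrt n$ is $-\sqrt{r^2-a^2}+o_P(1)$, again uniformly. Hence the minimum of \eqref{eq:aux} tends to $-\Phi(b)$ in probability. This proves the first claim. Convexity gives $J_{K,b}\ge J_{K,0}$, which proves the second.

As $\beta\to\infty$, the maximizers defining $\Phi(0)$ stay bounded. Thus $\Phi(0)$ decreases to the maximum of $a-\gamma r^2/2$ over $\{r\ge0,\ a^2\le r^2-J_{K,0}(r)\}$. This set is compact, because $J_{K,0}(r)/r^2\to K/2>1$ as $r\to\infty$, and it shrinks as $K$ grows. Letting $\gamma\to0$ gives $v_K^2=\max_{r\ge0}\{r^2-J_{K,0}(r)\}$. Finally, uniformly on compact sets,
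\[
J_{K,0}(r)\ \uparrow\ \frac{r^3\,\E g_+^3}3=\frac{2r^3}{3\sqrt{2\pi}}.
\]
The function $r^2-2r^3/(3\sqrt{2\pi})$ attains its maximum $2\pi/3$ at $r=\sqrt{2\pi}$.
\end{proof}

\subsection{From approximate to exact consistency}
A hypothesis that misclassifies even one training point is outside the version space. We must therefore show that small violations cannot increase the value by much. Put
\[
\mathrm{viol}_K(u)=\Big(\frac1n\sum_{i\in I_K}\big(y_i\ip u{x_i'}-s_i\big)_+^2\Big)^{1/2},\qquad\cK=\{2^jK_0:j\ge0\}\cap[0,4\log^2n].
\]

\begin{lemma}\label{lem:repair}
There is an event $\cG\subseteq\cE$, of probability tending to one, on which
\[
\ip u{\xi_0}/\sqrt n\le V_K+CK^{3/2}\,\mathrm{viol}_K(u)\qquad\text{for all }K\in\cK\text{ and }u\in\R^n.
\]
\end{lemma}
\begin{proof}
Let $\cG$ be the event that $\cE$ holds, the margins are typical, $|\xi_0|\le2\sqrt n$, and Lemma \ref{lem:rip} holds for $X=(\xi_i)_{i\in I_K}$ for every $K\in\cK$. A union bound gives $\Pr(\cG)\to1$.

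On $\cG$, the program defining $V_K$ is feasible and has value at most $2R$. By linear programming duality, there is $\lambda\ge0$ with
\[
\sum_{i\in I_K}\lambda_iy_ix_i'=\xi_0,\qquad\sum_{i\in I_K}\lambda_is_i=\sqrt n\,V_K\le2R\sqrt n .
\]
For any $u$, Cauchy--Schwarz gives $\ip u{\xi_0}/\sqrt n\le V_K+|\lambda|\,\mathrm{viol}_K(u)$. It remains to bound $|\lambda|$.

Let $k$ be as in Lemma \ref{lem:rip}. Sort the coordinates of $\lambda$ in decreasing order, and split them into consecutive blocks $\lambda^0,\lambda^1,\dots$ of size $k$. Then $\sum_{j\ge1}|\lambda^j|\le\|\lambda\|_1/\sqrt k$. Lemma \ref{lem:rip} gives $|\lambda^0|\le2|X\lambda|/\sqrt n+4\sum_{j\ge1}|\lambda^j|$. Also, $X\lambda=\xi_0-\sum_i\lambda_iy_i\nu_{t_i}$ has norm at most $2\sqrt n+C\|\lambda\|_1$. Hence, for a constant $C_2\ge1$,
\begin{equation}\label{eq:dual}
|\lambda|\le4+C_2\sqrt{K/n}\,\|\lambda\|_1 .
\end{equation}
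Take $\sigma=1/(8C_2^2K)$, which exceeds $\log^{-3}n$ for large $n$. Separating the indices in $I_\sigma$ from the others,
\[
\|\lambda\|_1\le\sqrt{2\sigma n}\,|\lambda|+2R\sqrt n/\sigma .
\]
Substituting in \eqref{eq:dual} gives $|\lambda|\le4+\frac12|\lambda|+CK^{3/2}$.
\end{proof}

\begin{lemma}\label{lem:truncate}
For fixed $K=2^jK_0$ and $\varepsilon>0$, we have $\limsup_n\Pr(V_K>V_\infty+\varepsilon)\le Ce^{-cK}/\varepsilon$.
\end{lemma}
\begin{proof}
For $K'\in\cK$, condition on $\xi_0$, on $I_{K'}$ and on the points indexed by $I_{K'}$. This determines whether $\cE$ holds. On $\cE$ it also determines the minimum-norm maximizer $u$ for $V_{K'}$, and $|u|\le R$. The remaining points are i.i.d.\ from $\cP$ conditioned on $|t|>K'\rho$, an event of probability at least $1/2$.

Let $k\in\{0,2\}$, and read $z_+^0$ as the indicator of $z>0$. The two-dimensional density bound in (T1) shows that the conditional expectation of $\sum_{i\notin I_{K'}}(y_i\ip u{x_i'}-s_i)_+^k$ is at most
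\begin{equation}\label{eq:far}
2m\int_{|t|>K'\rho}\int_{R|z|>|t|/\rho}(R|z|)^k\,Ce^{-c|z|}\,dz\,dt\le Cm\rho\,e^{-cK'}\le Cn\,e^{-cK'}.
\end{equation}
If $2K'\in\cK$, apply Lemma \ref{lem:repair} to $u$ at level $2K'$, and use \eqref{eq:far} with $k=2$. This gives
\[
\E\big[\mathbf 1_\cG(V_{K'}-V_{2K'})\big]\le CK'^{3/2}\,\E\big[\mathbf 1_\cE\,\mathrm{viol}_{2K'}(u)\big]\le Ce^{-cK'}.
\]
Let $K^*=\max\cK\ge2\log^2n$. Summing over $K'=K,2K,\dots,K^*/2$ gives $\E[\mathbf 1_\cG(V_K-V_{K^*})]\le Ce^{-cK}$. By \eqref{eq:far} with $k=0$, the maximizer for $V_{K^*}$ satisfies all $m$ constraints with probability tending to one. In that case $V_{K^*}=V_\infty$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:value}]
Fix $K=2^jK_0$, and work on $\cG$.

\emph{Upper bound.} Let $(u,b)$ attain $V_K^{\rm aff}$. The number $b+\ip u{\nu_0}$ is bounded by $CR$ in absolute value. It is therefore within $1/(2\beta)$ of a point $b'$ of a finite grid that does not depend on $n$. For large $n$ and all $i\in I_K$, feasibility gives
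\[
\ip u{\xi_i}+y_ib'-s_i\le\frac1{2\beta}+R|\nu_{t_i}-\nu_0|\le\frac1\beta .
\]
By \eqref{eq:smooth}, $F_{b'}\le H_{b'}(u)\le\gamma R^2/2-V_K^{\rm aff}+2K/\beta$. Applying Lemma \ref{lem:penalized} at each grid point,
\[
V_K^{\rm aff}\le\Phi(0)+\gamma R^2/2+3K/\beta+o_P(1).
\]
Let $\beta\to\infty$ and then $\gamma\to0$. We obtain $V_K^{\rm aff}\le v_K+o_P(1)$.

\emph{Lower bound.} Let $\hat u$ minimize $H_0$. Since $H_0(\hat u)\le H_0(0)\le K/\beta\le1$ and $|\xi_0|\le2\sqrt n$,
\[
|\hat u|\le\frac5\gamma,\qquad\frac1n\sum_{i\in I_K}(\ip{\hat u}{\xi_i}-s_i)_+^2\le\frac6{\beta\gamma}.
\]
By Lemma \ref{lem:comparison}, $\ip{\hat u}{\nu_0}=o_P(1)$. Hence $\max_{i\in I_K}|\ip{\hat u}{\nu_{t_i}}|=o_P(1)$, and so $\mathrm{viol}_K(\hat u)\le\sqrt{6/(\beta\gamma)}+o_P(1)$. We also have $\ip{\hat u}{\xi_0}/\sqrt n\ge-F_0$. Lemmas \ref{lem:penalized} and \ref{lem:repair} give
\[
V_K\ge\Phi(0)-K/\beta-CK^{3/2}(\beta\gamma)^{-1/2}-o_P(1).
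\]
Let $\beta\to\infty$ and then $\gamma\to0$. We obtain $V_K\ge v_K-o_P(1)$.

The quantity in the proposition lies between $V_\infty$ and $V_K^{\rm aff}$. Combine the two bounds with Lemma \ref{lem:truncate}, and let $K\to\infty$.
\end{proof}

\section{Proof details for the optimal region}\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $c\le f(0)\le1$, the margin $\Delta$ is of order $d^{3/2}/m$. We must show that $Y=\cQ(\SR\triangle\Mar(\Delta))/\Delta$ tends to zero in expectation. Along a subsequence with $m<d^{5/4}$ this is immediate, because $\Delta\to\infty$. So assume $m\ge d^{5/4}$. Note that $\Delta=(\sqrt{2\pi/3}+o(1))\rho\sqrt n$. On $\cE$, Lemma \ref{lem:geometry}(b) holds with $\theta=R\rho$, and $\theta(1+\Lambda)=o(\Delta)$.

\emph{One slice.} Fix $y=\pm1$ and $s>0$ with $s\ne1$. Put $t=y(\bar\eta_y+s\Delta)$ and
\[
e_d(y,s)=q(t)\Pr_{S,\ x\sim\cQ}\big(x\in\SR\triangle\Mar(\Delta)\ \big|\ t(x)=t\big)\in[0,1],
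\]
with $e_d(y,s)=0$ if $q(t)=0$. We claim that $e_d(y,s)\to0$. It suffices to consider subsequences on which $q(t)\ge\kappa$ for a fixed $\kappa>0$.

On such a subsequence, Lemma \ref{lem:slices} shows that $\xi_0=y(x'-\E[x'\mid t])$ is $L$-regular for a fixed $L$. It also gives $|\E[x'\mid t]|\le\Lambda+O(1)$. Thus, on $\cE$, the value $D(x)$ differs from $\max_Z\ip u{\xi_0}$ by $o(\Delta)$. Proposition \ref{prop:value} gives $D(x)/\Delta\to1$ in probability. By Lemma \ref{lem:geometry}(b), with probability tending to one, $x\in\SR$ if $s>1$ and $x\notin\SR$ if $s<1$. This proves the claim.

\emph{Integration.} Fix $T>1$. By Lemma \ref{lem:geometry}(a) and dominated convergence,
\[
\frac1\Delta\,\E\,\cQ\big((\SR\triangle\Mar(\Delta))\setminus\Mar(T\Delta)\big)=\sum_{y=\pm1}\int_0^Te_d(y,s)\,ds\longrightarrow0 .
\]
The rest of the symmetric difference is $\Mar(T\Delta)\setminus\SR$. On $\cE$ and for large $d$, \eqref{eq:tail} bounds its mass by $Cd\rho^2/(T\Delta)\le C\Delta/T$. Since $T$ is arbitrary, $Y\to0$ in probability.

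\emph{Expectation.} We have $Y\le2+\cQ(\Mar(0)\setminus\SR)/\Delta$. Theorem \ref{thm:finite} with $\delta=e^{-sd}$ gives $\Pr(Y>C(1+s))\le e^{-s}$ for all $s>0$. So $Y$ is uniformly integrable, and $\E Y\to0$. The second assertion of the theorem follows because $\SR$ contains the safely-reliable region of every robustly-reliable learner.
\end{proof}

\section{More on the linear programming learner}\label{app:lp}
\begin{proof}[Proof of Theorem \ref{thm:lp}]
Suppose that the learner finds $(\hat w,\hat b)$ and that $\vartheta<\infty$. Then $\cC$ contains no pair $(w,b)$ with $w\ne0$ and $w\perp\hat w$, since such a pair would be a recession direction of $\cC_1$.

Nor does $\cC$ contain a pair with $\ip w{\hat w}<0$. Indeed, $(\hat w+e,\hat b)\in\cC$ for all small $e\perp\hat w$. Adding $|\ip w{\hat w}|\,(\hat w+e,\hat b)$ to $(w,b)$ would give a pair of the excluded kind for a suitable $e$.

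Thus every consistent halfspace is represented in $\cC_1$. Conversely, every element of $\cC_1$ is a limit of strictly consistent pairs, as one sees by moving it towards $(\hat w,\hat b)$. On $\cC_1$ we have $1\le|w|^2=1+|w-\hat w|^2\le1+\vartheta^2$. The signed distance from $z$ to the boundary of $(w,b)$ is $y(\ip wz-b)/|w|$. It follows that $\mathrm{val}(z)>0$ if and only if $r^*(z)>0$, and that in this case
\begin{equation}\label{eq:sandwich}
\frac{\mathrm{val}(z)}{\sqrt{1+\vartheta^2}}\le r^*(z)\le\mathrm{val}(z).
\end{equation}
The first inequality shows that the learner is robustly-reliable for each of the four losses.

(a) By Lemma \ref{lem:local}, with probability at least $1-\delta$ the set $Z$ lies in a ball of radius $\theta=C(d+\ln\frac1\delta)/m\le1/4$. The argument at the start of Appendix \ref{app:geometry} then shows that every nonzero pair in $\cC$ has $w\ne0$, at an angle of at most $\theta$ from $w^*$. The target satisfies all the constraints strictly, so the first training step succeeds. On $\cC_1$ we have $|w-\hat w|\le\tan2\theta\le3\theta$, and hence $\vartheta^2\le9d\theta^2$. Now use the second inequality in \eqref{eq:sandwich}.

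(b) Work on $\cE$, with $\theta=R\rho$. By \eqref{eq:sandwich}, a point $x$ with label $y$ lies in $\SR^{\rm LP}$ whenever $r^*(x)>\eta_y\sqrt{1+\vartheta^2}$. This holds if
\[
|t|-D(x)>\eta_y\sqrt{1+\vartheta^2}\sqrt{1+\theta^2}.
\]
The right side is at most $\eta_y+\theta\Lambda'$, where $\Lambda'=\Lambda(1+9d\theta)=O(1+d^2/m)=o(\sqrt d)$. Since also $\SR^{\rm LP}\subseteq\SR$, Lemma \ref{lem:geometry} holds for $\SR^{\rm LP}$ with $\Lambda'$ in place of $\Lambda$. The proof of \eqref{eq:tail}, and the proof of convergence in probability in Appendix \ref{app:main}, use the region only through that lemma. They therefore apply to $\SR^{\rm LP}$.
\end{proof}

\end{document}
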